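# ONE RANDOM BAG SUFFICES: A SHORT PROOF OF RANKING CONSISTENCY AND INFERENCE FOR LION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LION model (Anonymous, 2027) estimates one feature ranking from labeled spatial neighborhoods, called bags. Its main theorem states that the ranking is identified, that maximum likelihood recovers it, and that feature contrasts have valid asymptotic intervals. The original proof relies on a uniform law of large numbers, an argmax theorem, and uniform convergence of the Hessian. We replace all three with one observation: an estimator confined to a compact set is asymptotically independent of a bag drawn at random from its own training sample. This follows from a one-line covariance bound. The resulting proof is self-contained, covers the full theorem, and uses neither a covering argument nor a supremum of a random function.

## 1 INTRODUCTION

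A ranking learned from spatial data raises the question of *whether enough data would put the features in the right order*. Theorem 1 of Anonymous (2027) answers this positively for LION. The obstacle in any proof is that the fitted parameter depends on the bags at which it is evaluated, so the ordinary law of large numbers does not apply there. This happens three times: for the likelihood, for its Hessian, and for the estimated information.

The usual remedy controls each sample average over a whole set of parameters. We instead write the average as an expectation over one randomly selected training bag, and find the limiting joint law of that bag and the estimator. This law does not depend on the function being averaged, so one limit handles all three cases. The note contributes the following:

- We obtain consistency by taking the expectation of a single inequality: the likelihood at the estimate is at least the likelihood at the truth.
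- We read off the Hessian limit and the information estimate from the same weak limit.
- We show that the proof also permits a weaker moment assumption, and gives ranking recovery for overlapping neighborhoods.

## 2 RELATED WORK

**Likelihood asymptotics.** The model, the reduced coordinates, and the theorem are due to Anonymous (2027), whose proof follows the uniform-convergence approach of Newey & McFadden (1994). The classical alternative is the argument of Wald (1949), streamlined by Chen (2016). It bounds suprema over small balls and extracts a finite cover, and it leaves the Hessian to a separate argument. Coretto (2026) examines the need for that extra argument in machine-checked proofs. We retain Wald's population inequality and the score linearization of Cramér (1946), both of which the original proof also uses. What changes is the passage from sample to population.

**Single-example generalization bounds.** The random training example comes from learning theory. Alabdulmohsin (2016) measures its dependence on the learned hypothesis in total variation and notes that vanishing dependence makes empirical risk minimization consistent. This is the closest precedent for our consistency step. Bu et al. (2019) and Rodríguez-Gálvez et al. (2021) use mutual information and Wasserstein distance for individual examples. We need independence only in a weak limit, where it holds automatically on a compact parameter set.

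**Weak convergence.** Ranga Rao (1962) derives uniform laws from weak convergence of measures. We apply weak convergence directly to the estimator and one observation, bypassing the uniform law. We know of no earlier likelihood proof arranged this way, although Lemma 1 is elementary and may be folklore.

## 3 PROBLEM FORMULATION: THE LION MODEL

**Definition 1** (Generative model; Anonymous, 2027). *A bag is $B=(\mathbf x_j,d_j)_{j=1}^n$, with $1\le n<\infty$, $\mathbf x_j\in\mathbb R^G$ and $d_j\ge0$. For $a,b,\alpha,\beta\in\mathbb R$ and $\mathbf S\in(0,1)^G$, put*

$$w_j=\frac{\exp(-e^a d_j)}{\sum_k\exp(-e^a d_k)},\qquad E_{jg}=\frac{\exp(e^b x_{jg})}{\sum_h\exp(e^b x_{jh})},\qquad \eta=e^\alpha\sum_{j,g}w_jE_{jg}S_g+\beta.$$

*Given $B$, the label $y$ is Bernoulli with mean $\sigma(\eta)$, where $\sigma(t)=1/(1+e^{-t})$. Stars mark the true parameters.*

**Reduced coordinates.** Let $\bar S$ be the mean entry of $\mathbf S$, and set $\mathbf D=e^\alpha(\mathbf S-\bar S\mathbf 1)$ and $\widetilde\beta=\beta+e^\alpha\bar S$. The products $w_jE_{jg}$ sum to one, so

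$$\eta=\sum_{j,g}w_jE_{jg}D_g+\widetilde\beta,\qquad D_g-D_h=e^\alpha(S_g-S_h).\tag{1}$$

Fix any linear coordinates $\theta\in\mathbb R^{G+2}$ on the space of $(a,b,\mathbf D,\widetilde\beta)$ with $\mathbf 1^\top\mathbf D=0$, and write $\eta_\theta(B)$ for the logit. For $g\ne h$ we have $D_g-D_h=\mathbf v_{gh}^\top\theta$ with a fixed vector $\mathbf v_{gh}\neq0$.

**Notation.** An observation $Z=(B,y)$ takes values in the disjoint union

$$\mathcal Z=\bigsqcup_{n\ge1}\big(\mathbb R^G\times[0,\infty)\big)^n\times\{0,1\},$$

a metrizable space that is a countable union of compact sets. Sample averages are written $P_If=I^{-1}\sum_{i=1}^If(Z_i)$. The log-likelihood and information of one bag are

$$\ell_\theta=y\eta_\theta-\log(1+e^{\eta_\theta}),\qquad A_\theta=\sigma'(\eta_\theta)\nabla\eta_\theta\nabla\eta_\theta^\top.$$

These functions and their $\theta$-derivatives are jointly continuous in $(\theta,Z)$. The symbol $\Rightarrow$ denotes convergence in law.

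## 4 THEORETICAL ANALYSIS

### 4.1 A Random Training Bag

**Lemma 1** (Asymptotic independence). *Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathcal Z$, and let $\widehat\theta_I$ be any estimators with values in a compact set $\Theta$. Draw $J$ uniformly from $\{1,\dots,I\}$, independently of the data and the estimator. Then every subsequence has a further subsequence along which*

$$(\widehat\theta_I,Z_J)\Rightarrow(T,Z),$$

*where $T\in\Theta$, $Z$ has the law of $Z_1$, and $T$ and $Z$ are independent.*

### 4.2 Ranking Recovery and Inference

**Theorem 1** (Anonymous, 2027). *Fix $G$, and let $Z_1,Z_2,\dots$ be i.i.d. observations following Definition 1. Consider the conditions:*

*(A1) The only $\theta\in\Theta$ with $\eta_\theta(B)=\eta_{\theta^*}(B)$ almost surely is $\theta^*$.*

*(A2) The set $\Theta\subset\mathbb R^{G+2}$ is compact with $\theta^*$ in its interior, and $\mathbb E[\max_jd_j^2+\max_j\|\mathbf x_j\|_\infty^2]<\infty$.*

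*(A3) The Fisher information $\mathcal I=\mathbb EA_{\theta^*}$ is positive definite.*

*Let $\widehat\theta_I$ be any measurable maximizer of $P_I\ell_\theta$ over $\Theta$. Under (A1)–(A2):*

**(a) Identification.** *Any original parameter that gives the true conditional law and has reduced coordinates in $\Theta$ reduces to $(a^*,b^*,\mathbf D^*,\widetilde\beta^*)$ and orders the features as $\mathbf S^*$ does.*

**(b) Consistency.** *We have $\widehat\theta_I\xrightarrow{p}\theta^*$. For the scores $\widehat{\mathbf S}$ of any original representation of $\widehat\theta_I$,*

$$\Pr\big[\widehat S_g>\widehat S_h\text{ whenever }S_g^*>S_h^*\big]\to1.$$

**(c) Inference.** *If (A3) also holds, then*

$$\sqrt I(\widehat\theta_I-\theta^*)=\mathcal I^{-1}\sqrt I\,P_I\nabla\ell_{\theta^*}+o_p(1)\Rightarrow\mathcal N(0,\mathcal I^{-1}),\qquad \widehat{\mathcal I}:=P_IA_{\widehat\theta_I}\xrightarrow{p}\mathcal I.$$

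*For $g\ne h$ and $0<\delta<1$, with $z_q$ the standard normal $q$-quantile, the interval*

$$\widehat D_g-\widehat D_h\pm z_{1-\delta/2}\,\widehat{\mathrm{se}}_{gh},\qquad \widehat{\mathrm{se}}_{gh}^2=I^{-1}\mathbf v_{gh}^\top\widehat{\mathcal I}^{-1}\mathbf v_{gh},$$

*covers $D_g^*-D_h^*$ with probability tending to $1-\delta$. This contrast has the sign of $S_g^*-S_h^*$.*

**Why one bag suffices.** On a random training bag, the estimate has expected log-likelihood at least that of the truth. By Lemma 1, any limit $T$ of the estimate does equally well on an independent bag. Only the truth can do so, and hence $(\widehat\theta_I,Z_J)\Rightarrow(\theta^*,Z)$. This limit lets us replace $\widehat\theta_I$ by $\theta^*$ in the averaged Hessian and information. Appendix B contains the complete proof.

## 5 CONCLUSION

The guarantees for LION follow from the joint limit of the estimator and one training bag, together with the usual score linearization. The dependence between the fit and the data is dealt with once, by a covariance bound. Appendix C gives two extensions, each of which changes a single estimate in the proof.

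## A LIMITATIONS

The argument uses continuity in the observation as well as in the parameter. LION has this property, but Wald's method also covers models that lack it. Like the original theorem, the result is asymptotic and concerns a global unpenalized maximizer in a correctly specified model.

## B PROOF OF THEOREM 1

We use the ordinary law of large numbers, the central limit theorem, the continuous mapping theorem, and Slutsky's lemma. We also use two general facts about convergence in law (Billingsley, 1999, Theorems 5.1 and 3.5):

- A tight sequence of laws on a metric space has a weakly convergent subsequence (Prokhorov).
- If real random variables $W_I$ are uniformly integrable and $W_I\Rightarrow W$, then $\mathbb EW_I\to\mathbb EW$.

### B.1 Proof of Lemma 1

For every $I$, the observation $Z_J$ has the law of $Z_1$. This law is tight because $\mathcal Z$ is a countable union of compact sets. Since $\Theta$ is compact, the pairs $(\widehat\theta_I,Z_J)$ are tight in $\Theta\times\mathcal Z$. Every subsequence therefore has a further subsequence with a limit $(T,Z)$.

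For bounded continuous $\varphi$ and $\psi$, averaging over $J$ and using $\operatorname{Var}(P_I\psi)\le\|\psi\|_\infty^2/I$ gives

$$\big|\operatorname{Cov}\big(\varphi(\widehat\theta_I),\psi(Z_J)\big)\big|=\big|\operatorname{Cov}\big(\varphi(\widehat\theta_I),P_I\psi\big)\big|\le\frac{\|\varphi\|_\infty\|\psi\|_\infty}{\sqrt I}.\tag{2}$$

In the limit, $\operatorname{Cov}(\varphi(T),\psi(Z))=0$ for all such $\varphi,\psi$. Thus $T$ and $Z$ are independent. ∎

### B.2 Identification and consistency

Since $\sigma$ is injective, a parameter giving the true conditional law gives the true logit almost surely. By (A1) it reduces to $\theta^*$, and by (1) it has the true ranking. This proves (a).

Put $m(\theta,Z)=\ell_\theta(Z)-\ell_{\theta^*}(Z)$ and $M(\theta)=\mathbb E\,m(\theta,Z)$. The function $m$ is continuous on $\Theta\times\mathcal Z$. It is bounded there because (1) gives $|\eta_\theta|\le\|\mathbf D\|_\infty+|\widetilde\beta|$.

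Given $B$, the mean of $\ell_\theta$ is the value at $t=\eta_\theta$ of $\sigma(\eta_{\theta^*})\,t-\log(1+e^t)$. This function of $t$ is strictly concave, with zero derivative at $t=\eta_{\theta^*}$. Hence (A1) gives $M(\theta)<0=M(\theta^*)$ for all $\theta\in\Theta\setminus\{\theta^*\}$.

Along any subsequence supplied by Lemma 1,

$$0\le\mathbb E\big[P_I\ell_{\widehat\theta_I}-P_I\ell_{\theta^*}\big]=\mathbb E\,m(\widehat\theta_I,Z_J)\longrightarrow\mathbb E\,m(T,Z)=\mathbb E\,M(T).$$

The inequality holds because $\widehat\theta_I$ is a maximizer, and the last equality holds by independence. It follows that $T=\theta^*$ almost surely. All subsequential limits agree, so along the full sequence

$$(\widehat\theta_I,Z_J)\Rightarrow(\theta^*,Z).\tag{3}$$

In particular, $\widehat\theta_I\xrightarrow{p}\theta^*$. By (1), all strict comparisons are correct on the set $\{\theta:\mathbf v_{gh}^\top\theta>0\text{ whenever }S_g^*>S_h^*\}$, which is an open neighborhood of $\theta^*$. This proves (b).

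### B.3 Asymptotic normality and contrast intervals

Let $R=1+\max_jd_j+\max_j\|\mathbf x_j\|_\infty$, so that $\mathbb ER^2<\infty$ by (A2). Below, $\theta$ lies in a fixed closed ball containing $\Theta$, and $C$ denotes constants independent of $\theta$ and the bag.

**Derivative bounds.** Both $(w_j)_j$ and $(E_{jg})_g$ have the form $\pi(t)=\operatorname{softmax}(e^t\mathbf u)$. Set $\xi_k=e^t(u_k-\sum_l\pi_lu_l)$ and $V=\sum_k\pi_k\xi_k^2$. Then $V\le e^{2t}\|\mathbf u\|_\infty^2\le CR^2$, and differentiation gives

$$\pi_k'=\pi_k\xi_k,\qquad\pi_k''=\pi_k(\xi_k^2+\xi_k-V).$$

Thus $\|\pi\|_1=1$, $\|\pi'\|_1\le\sqrt V$ and $\|\pi''\|_1\le2V+\sqrt V$. The product rule in (1) yields $\|\nabla\eta_\theta\|\le CR$ and $\|\nabla^2\eta_\theta\|\le CR^2$. Since

$$\nabla\ell_\theta=(y-\sigma(\eta_\theta))\nabla\eta_\theta,\qquad-\nabla^2\ell_\theta=A_\theta-(y-\sigma(\eta_\theta))\nabla^2\eta_\theta,$$

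both $A_\theta$ and $\nabla^2\ell_\theta$ have norm at most $CR^2$. Given $B$, the residual $y-\sigma(\eta_{\theta^*})$ has mean zero and variance $\sigma'(\eta_{\theta^*})$. Therefore

$$\mathbb E\nabla\ell_{\theta^*}=0,\qquad\operatorname{Cov}(\nabla\ell_{\theta^*})=-\mathbb E\nabla^2\ell_{\theta^*}=\mathcal I.\tag{4}$$

**Averages at the estimate.** Let $F_\theta(Z)$ be jointly continuous with $\|F_\theta\|\le CR^2$, and put $W_I=\|F_{\widehat\theta_I}(Z_J)-F_{\theta^*}(Z_J)\|$. By (3) and continuous mapping, $W_I\Rightarrow0$. The $W_I$ are uniformly integrable, since they are bounded by $2CR(Z_J)^2$, which has the same integrable law for every $I$. Hence $\mathbb E\|P_IF_{\widehat\theta_I}-P_IF_{\theta^*}\|\le\mathbb EW_I\to0$. The law of large numbers at the single point $\theta^*$ now gives

$$P_IF_{\widehat\theta_I}\xrightarrow{p}\mathbb EF_{\theta^*}.\tag{5}$$

**Linearization.** Define $H_\theta=-\int_0^1\nabla^2\ell_{\theta^*+s(\theta-\theta^*)}\,ds$, so that $\nabla\ell_\theta=\nabla\ell_{\theta^*}-H_\theta(\theta-\theta^*)$. Both $H$ and $A$ are jointly continuous and bounded by $CR^2$. By (4) and (5),

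$$P_IH_{\widehat\theta_I}\xrightarrow{p}\mathcal I,\qquad\widehat{\mathcal I}\xrightarrow{p}\mathcal I.$$

By (A3) and (b), with probability tending to one these matrices are invertible and $\widehat\theta_I$ is interior to $\Theta$. On that event $P_I\nabla\ell_{\widehat\theta_I}=0$, which rearranges to

$$\sqrt I(\widehat\theta_I-\theta^*)=\big(P_IH_{\widehat\theta_I}\big)^{-1}\sqrt I\,P_I\nabla\ell_{\theta^*}.$$

By (4) and the central limit theorem, $\sqrt I\,P_I\nabla\ell_{\theta^*}\Rightarrow\mathcal N(0,\mathcal I)$. Slutsky's lemma gives the stated expansion and normal limit. Because $\mathbf v_{gh}^\top\mathcal I^{-1}\mathbf v_{gh}>0$, it also gives

$$\frac{\mathbf v_{gh}^\top(\widehat\theta_I-\theta^*)}{\widehat{\mathrm{se}}_{gh}}\Rightarrow\mathcal N(0,1),$$

which is the coverage claim. The sign claim is contained in (1). This proves (c). ∎

By the union bound, replacing $\delta$ with $\delta/\binom G2$ gives simultaneous asymptotic coverage of at least $1-\delta$ over all pairs.

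## C EXTENSIONS

Neither extension is needed for Theorem 1.

**Weaker moments.** *Theorem 1 remains true when the moment condition in (A2) is replaced by $\mathbb E\big[\min\{\max_jd_j,\log n\}^2\big]<\infty$.* In particular, no feature moments are required.

In Appendix B.3, $\xi_k=\log\pi_k-\sum_l\pi_l\log\pi_l$, so $V$ is the variance of $\log\pi_k$ under $\pi$. Suppose $\pi$ has $N$ entries. The function $(1+\log s)^2$ is concave on $[1,\infty)$, so Jensen's inequality gives

$$V\le\sum_k\pi_k\big(1+\log(1/\pi_k)\big)^2\le(1+\log N)^2.$$

Take $N=G$ for the feature weights and $N=n$ for the distance weights. Together with the earlier bound on $V$, this gives $V\le CR^2$ for $R=1+\min\{\max_jd_j,\log n\}$. The proof then applies with this $R$.

**Overlapping neighborhoods.** *Parts (a) and (b) remain true for the maximizer of $P_I\ell_\theta$ if the observations are identically distributed and all but $o(I^2)$ of the pairs $(Z_i,Z_{i'})$ with $i,i'\le I$ are independent.*

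The proofs of these parts use independence between observations only in (2), where it suffices that $\operatorname{Var}(P_I\psi)\to0$. Independent pairs contribute nothing to this variance, and each remaining pair contributes at most $\|\psi\|_\infty^2/I^2$.
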